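\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\E}{\mathrm{E}}

\title{Fair Near Neighbor Search by Scanning Backwards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A near neighbor data structure is fair if it answers each query with a uniformly random point within distance $r$, independently of its earlier answers.
Aum\"uller, Pagh, and Silvestri (PODS 2020) showed that locality sensitive hashing (LSH) can be made fair in this sense.
Their solution combines a random permutation of the data, search trees, sketches for counting distinct elements, and a search for the size of the neighborhood.
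We give a short proof of their theorem that needs none of these.
A query visits the contents of its ordinary LSH buckets in random order, and returns the first near point that does not occur in an earlier bucket.
If the earlier buckets are checked from right to left, the costs of these checks telescope.
The rest of the analysis is a union bound and linearity of expectation.
The argument also reduces the factor $\log^5 n$ in the query time to $\log n$.
\end{abstract}

\section{Introduction}

A similarity search often has many acceptable answers, and the data structure decides which one is shown.
Locality sensitive hashing~\cite{IM}, the standard tool in high dimensions, does not decide evenly.
It looks for the answer in many buckets, and a point that occurs in several of them has an advantage over a point that occurs in only one.
Aum\"uller, Pagh, and Silvestri~\cite{APS} and Har-Peled and Mahabadi~\cite{HM} asked how to remove this advantage without listing the whole neighborhood.

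Write $B_S(\q,r)$ for the set of points of $S$ within distance $r$ of $\q$, and $b_S(\q,r)$ for its size.
The exact form of the problem, which in low dimensions is known as independent range sampling~\cite{HQT}, is the following.

\begin{definition}[\cite{APS}]
Let $S$ be a set of $n$ points in a metric space $(\X,\D)$.
A data structure solves the \emph{$r$-near neighbor independent sampling problem} ($r$-NNIS) with probability $1-\delta$ if, for every sequence $\q_1,\q_2,\ldots$ of at most $n$ queries, the following holds outside a failure event of probability at most $\delta$:
the answers are independent, and the $t$-th answer is uniform on $B_S(\q_t,r)$, or is $\perp$ if this set is empty.
\end{definition}

The main theorem of Aum\"uller et al.~\cite[Theorem~2]{APS} turns an LSH family of quality $\rho$ into a solution with $\delta=1/n$.
It uses $\Theta(n^{1+\rho}\log n)$ words, is built in time $O(n^{1+\rho}\log^2 n)$, and answers a query in expected time
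\[
O\left(\left(n^\rho+\frac{b_S(\q,cr)}{b_S(\q,r)+1}\right)\log^5 n\right).
\]

\subsection{Results}

We prove this theorem from first principles, in the same model and under the same assumptions.
\begin{itemize}
\item Section~\ref{sec:main} contains the complete proof, with $\log^2 n$ in place of $\log^5 n$.
The data structure consists of sorted arrays and one scratch array.
It fails only if some near neighbor is in none of the buckets of a query.
\item Section~\ref{sec:fast}, which is not needed for the theorem, lowers the factor to $\log n$.
This is the query time that~\cite[Theorem~1]{APS} achieves \emph{without} independence.
The same algorithm draws an exactly uniform element from a union of $g$ stored sets in expected time $O(g)$.
\end{itemize}

\subsection{Previous work}

\paragraph{Fair near neighbor search.}
The proof in~\cite{APS} assigns random ranks to the points, and equips each bucket with a search tree on ranks and a mergeable sketch for distinct elements.
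A query estimates the number of colliding points, cuts the ranks into segments, and runs rejection sampling on the segments.
It halves the number of segments whenever too many rounds fail.
The analysis needs the guarantee of the sketch, a concentration bound for the load of a segment, and four failure events.

The journal version~\cite{AHMPS} and Tao's survey~\cite{Tao} present the method as a way to sample from a union of sets.
Both keep the random ranks and the size estimate.
Andoni et al.~\cite{AHKO} recently used this sampler to withstand adaptive queries.
Their Theorem~4.2 states a query time with a single logarithmic factor; its proof invokes the sampler of~\cite{AHMPS} and does not analyze the time separately.

A second approach picks a random occurrence of a point and accepts it with probability $1/d$, where $d$ is the number of buckets containing the point~\cite{HM}, \cite[Section~5.2]{APS}.
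With $L$ buckets, computing $d$ exactly leads to time $O(L^2)$ per sample.
Har-Peled and Mahabadi~\cite{HM} reduce this to nearly linear time by probing random buckets, at the price of a small error.

\paragraph{Unions of sets.}
Letting the first set that contains an element represent it is the idea of Karp and Luby~\cite{KL}.
Karp, Luby, and Madras~\cite{KLM} exploited the fact that an element lying in many sets is quickly found again by random probing.
The same balance underlies~\cite{HM} and the early termination rule of Burkhardt, Harris, and Schmitt~\cite{BHS}, and our backward scan is a deterministic form of it.
Recognizing a duplicate by its previous occurrence is familiar from document listing~\cite{Mut}.
Carmeli et al.~\cite{CZBKS} use the lazy shuffle of Section~\ref{sec:shuffle} to enumerate query answers in random order, and also treat unions.

Our contribution is to run the test of Karp and Luby backwards, which gives inequality~\eqref{eq:telescope} below, and to observe that this suffices for the full theorem.
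We are not aware of an earlier use of this argument.

\subsection{Discussion of assumptions}\label{sec:assumptions}

In~\cite{APS}, collision probabilities decrease with distance.
The proofs of Theorems~1 and~2 there use this by bounding the collision probability of every point beyond radius $r$ by the parameter $p_1$.
The property is not part of the formal definition of LSH in that paper, so we make it explicit as~\eqref{eq:monotone}; compare~\cite[Definition~3.3]{AHKO}.
We need it only once, to count collisions.
For a family without this property, our theorems hold with $b_S(\q,cr)$ replaced by $\sum_{\p}\Pr[h(\p)=h(\q)]/p_1$, where the sum is over $\p\in B_S(\q,cr)\setminus B_S(\q,r)$.

\section{Preliminaries}

\subsection{Near neighbor search}

Fix $r>0$, $c>1$, and $n\ge2$.
A point $\p$ is \emph{near} the query $\q$ if $\D(\p,\q)\le r$.
We use the cost model of~\cite{APS}.
Points and hash values occupy $O(1)$ words of $\Theta(\log n)$ bits.
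It takes constant time to compute a distance, evaluate a hash function, or draw a uniform integer from a given range.

\subsection{Locality sensitive hashing}

\begin{definition}[\cite{IM}]
A distribution $\mathcal H$ over functions on $\X$ is \emph{$(r,cr,p_1,p_2)$-sensitive} if, for $h\sim\mathcal H$, the probability of $h(\x)=h(\y)$ is at least $p_1$ when $\D(\x,\y)\le r$, and at most $p_2$ when $\D(\x,\y)>cr$.
Its quality is $\rho=\log p_1/\log p_2$.
\end{definition}

As explained in Section~\ref{sec:assumptions}, we also have
\begin{equation}\label{eq:monotone}
\Pr[h(\x)=h(\y)]\le p_1\qquad\text{whenever }\D(\x,\y)>r.
\end{equation}
Concatenating $K$ independent functions raises all collision probabilities to the power $K$, and so preserves both $\rho$ and~\eqref{eq:monotone}.
Like~\cite{APS}, we apply this to a fixed family with $K=\lceil\log_{1/p_2}n\rceil$, and from now on assume
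\[
p_2\le 1/n\qquad\text{and}\qquad 1/p_1=\Theta(n^\rho).
\]

\subsection{Lazy shuffling}\label{sec:shuffle}

The Fisher--Yates shuffle~\cite{Knuth} lists $1,\ldots,M$ in uniformly random order, one number at a time.
Start with an array $T$ of length at least $M$ in which $T[x]=x$.
In step $t$, swap $T[t]$ with a uniformly chosen cell among $T[t],\ldots,T[M]$, and output $T[t]$.
We may stop after any step and restore $T$ by undoing the swaps in reverse order.
Thus $T$ is initialized only once, and each use costs constant time per number listed.

\section{$r$-near neighbor independent sampling}\label{sec:main}

Place the buckets of the query in a row.
A near point may occur in many of them, but only one of its occurrences is leftmost.
If we visit all occurrences in random order and stop at the first leftmost occurrence of a near point, no point has an advantage.
To test whether an occurrence is leftmost, we walk to the left until we meet the same point again.
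The walks from different occurrences of one point do not overlap, so together they cross the row at most once.

\paragraph{Construction.}
Let $L=\lceil 3p_1^{-1}\ln n\rceil=\Theta(n^\rho\log n)$, and draw $\ell_1,\ldots,\ell_L$ independently from $\mathcal H$.
For each $i$, store $S$ in an array sorted by the value of $\ell_i$.
Initialize the array $T$ with length $nL$.

\paragraph{Query.}
Given $\q$, locate the buckets $A_i=\{\p\in S:\ell_i(\p)=\ell_i(\q)\}$ by binary search.
An \emph{entry} is a pair $(i,\p)$ with $\p\in A_i$.
Think of the $M\le nL$ entries as numbered bucket by bucket.
After computing the prefix sums of the bucket sizes, we can find the entry with a given number by binary search.

Visit the entries in uniformly random order, using the lazy shuffle.
On visiting $(i,\p)$:
\begin{enumerate}
\item If $\D(\p,\q)>r$, reject the entry.
\item Otherwise, compare $\ell_j(\p)$ with $\ell_j(\q)$ for $j=i-1,i-2,\ldots,1$, in this order.
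At the first equality, stop comparing and reject the entry.
\item If the entry was not rejected, return $\p$.
\end{enumerate}
If all entries are rejected, return $\perp$.
In either case, restore $T$ before returning.

\begin{theorem}\label{thm:main}
This data structure solves $r$-NNIS with probability at least $1-1/n$.
It occupies $\Theta(n^{1+\rho}\log n)$ words, is built in time $O(n^{1+\rho}\log^2 n)$, and answers a query $\q$ in expected time
\[
O\left(\left(n^\rho+\frac{b_S(\q,cr)}{b_S(\q,r)+1}\right)\log^2 n\right).
\]
\end{theorem}

We first analyze one query with arbitrary fixed buckets.
A \emph{test} is a distance computation in step~1 or a comparison in step~2.

\begin{lemma}\label{lem:scan}
Fix $\q$ and the hash functions.
Let $k$ be the number of distinct near points in $A_1\cup\dots\cup A_L$, and let $m$ be the number of entries whose point is not near.
The query returns each of the $k$ near points with probability $1/k$, and returns $\perp$ if $k=0$.
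The expected number of tests is at most $2L+m/(k+1)$.
\end{lemma}

\begin{proof}
The outcome and the cost of steps 1 and~2 depend only on the entry, not on the random order.
Exactly $k$ entries pass both steps, namely the leftmost entry of each near point.
Each is equally likely to come first among these $k$, which proves the claim about the output.

An entry is visited exactly when no passing entry precedes it in the random order.
This has probability $1/k$ for a passing entry and $1/(k+1)$ for any other entry.
The $m$ entries whose point is not near take one test each, so they contribute $m/(k+1)$ tests in expectation.

Now let $\p$ be a near point that lies in the buckets with indices $i_1<\dots<i_d$, and put $i_0=0$.
The entry $(i_s,\p)$ takes one distance computation and at most $i_s-i_{s-1}$ comparisons.
All entries of $\p$ together therefore take at most
\begin{equation}\label{eq:telescope}
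\sum_{s=1}^{d}\bigl(1+i_s-i_{s-1}\bigr)=d+i_d\le 2L
\end{equation}
tests.
Each of them is visited with probability at most $1/k$, so each of the $k$ near points contributes at most $2L/k$ tests in expectation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Call a query \emph{covered} if each of its near points lies in at least one of its buckets.
A near point misses all buckets with probability at most $(1-p_1)^L\le n^{-3}$.
Hence a query is uncovered with probability at most $n^{-2}$, and all queries in the sequence are covered with probability at least $1-1/n$.
Fix any hash functions for which this happens.
By Lemma~\ref{lem:scan}, each answer has the required distribution.
The answers are independent, because each query uses fresh randomness and leaves the data structure as it found it.

The space and construction time are those of storing and sorting $L$ arrays of length $n$.

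A query takes time $O(L\log n)$ to locate its buckets, plus $O(\log n)$ per test.
By~\eqref{eq:monotone} and $p_2\le1/n$,
\[
\E[m]\le L\bigl(p_1b_S(\q,cr)+np_2\bigr)\le Lp_1\,b_S(\q,cr)+L.
\]
If $\q$ is covered then $k=b_S(\q,r)$, and in any case $m\le nL$.
Averaging the bound of Lemma~\ref{lem:scan} over the hash functions, the expected number of tests is at most
\begin{equation}\label{eq:tests}
2L+\frac{\E[m]}{b_S(\q,r)+1}+\frac{nL}{n^2}
\;\le\;4L+Lp_1\,\frac{b_S(\q,cr)}{b_S(\q,r)+1}.
\end{equation}
Since $L=O(n^\rho\log n)$ and $Lp_1=O(\log n)$, the theorem follows.
\end{proof}

The direction of the scan matters.
Suppose that the first $L/2$ buckets are empty and that the others all hold the same nonempty set of near points.
The query then visits $\Theta(L)$ entries in expectation.
A scan that starts at $j=1$ spends $\Theta(L)$ comparisons on each of them, whereas the backward scan rejects every duplicate after one comparison.

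\section{Independent sampling with one logarithmic factor}\label{sec:fast}

One logarithm in Theorem~\ref{thm:main} comes from binary search.
We remove it by cutting the buckets into blocks of equal length.

\paragraph{Construction.}
For each $i$, store the nonempty buckets of $\ell_i$ as arrays in a standard hash table, with constant expected time per operation.
Give $T$ length $2nL$.

\paragraph{Query.}
Look up the buckets and compute $M$.
If $M=0$, return $\perp$.
Otherwise let $w=\lceil M/L\rceil$, and imagine each bucket padded with fewer than $w$ dummy entries so that its length is a multiple of $w$.
There are at most $L(w-1)<M$ dummies, so the padded buckets split into at most $2M/w\le2L$ blocks of length $w$.
In time $O(L)$, list the bucket and starting offset of every block.
One division by $w$ now converts the number of an entry into a bucket and an offset.
The entry is a dummy if the offset lies beyond the end of the bucket.
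Run the query of Section~\ref{sec:main} on the padded buckets, rejecting dummies immediately.

\begin{theorem}\label{thm:fast}
This data structure solves $r$-NNIS with probability at least $1-1/n$.
Its space and expected construction time are $O(n^{1+\rho}\log n)$, and its expected query time is
\[
O\left(\left(n^\rho+\frac{b_S(\q,cr)}{b_S(\q,r)+1}\right)\log n\right).
\]
\end{theorem}

\begin{proof}
The real entries are still visited in uniformly random order, so Lemma~\ref{lem:scan} and the proof of correctness are unchanged.
The construction makes $O(nL)$ hash table operations.
A query takes expected time $O(L)$ to set up, plus constant time per test and per dummy visited.
There are fewer than $M\le kL+m$ dummies, and each is visited with probability $1/(k+1)$.
For fixed $\ell_1,\ldots,\ell_L$, the expected time is therefore $O(L+m/(k+1))$.
Now average as in~\eqref{eq:tests}.
\end{proof}

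The same query solves the set union sampling problem of~\cite{HM,AHMPS,Tao}.

\begin{corollary}
A family of nonempty sets of total size $N$ can be stored in $O(N)$ words so that, given any $g\ge1$ of the sets, an exactly uniform element of their union can be drawn in expected time $O(g)$, independently of all earlier draws.
\end{corollary}

\begin{proof}
Store each set as an array and as a hash table, and give $T$ length $2N$.
Run the query above with the $g$ sets as buckets, omitting step~1 and using membership lookups in step~2.
The bound $O(L+m/(k+1))$ applies with $L=g$ and $m=0$.
\end{proof}

\section{Conclusion}

Ordinary LSH tables already support exactly uniform and independent sampling.
A query does not need to estimate the size of the neighborhood or the multiplicity of any point.
It only needs to recognize duplicates, and scanning backwards does so in expected time proportional to the number of tables.
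The term $b_S(\q,cr)/(b_S(\q,r)+1)$ has a different origin, namely the points just outside radius $r$, and our argument does not reduce it.
The question raised in~\cite{APS} of balancing this term against $n^\rho$ automatically is a natural next step for the simpler algorithm.

\end{document}
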